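\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{exmpl}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\otheta}{\hat\theta^{\circ}}

\begin{document}

\title{Cliques and the Limits of Rate Double Robustness\\ with Observational Network Data}
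\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
With independent units, augmented inverse probability weighting (AIPW) converges at the parametric rate if the product of the two nuisance errors is of order $N^{-1/2}$. We show that on a network, this property can be out of reach of every estimator. We study the expected average treatment effect conditional on covariates, assuming independent treatments and errors, overlap, bounded outcomes, and spillover effects whose influence matrix has bounded operator norm. Let $\eps_-\le\eps_+$ be the learning rates, defined by an entropy condition, of the propensity and outcome classes. In the worst case over such classes, the minimax error on any given network is at least of order $N^{-1/2}+\min\{\eps_+^2,\eps_-\sqrt{q}\}$, where $q$ is the largest fraction of units covered by $N\eps_+^2$ cliques. The same expression, with a coloring quantity in place of $q$, is an upper bound on every network. The bounds match for networks of disjoint groups, spatial networks, and bipartite networks, among others. If any unit may affect any other, the parametric rate is guaranteed only if both nuisance rates are $N^{-1/4}$ or one is itself parametric. The upper bound comes from two fitting schemes that accept arbitrary machine learners and need no condition on the degrees.
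\end{abstract}

\section{Introduction}\label{sec:intro}

Treatment effect estimation with machine learning rests on rate double robustness \citep{Chernozhukov2018,Smucler2019}. Suppose that the units are independent, that the propensity score can be learned at rate $\eps_h$, and that the outcome regression can be learned at rate $\eps_m$. Then the cross-fitted augmented inverse probability weighting (AIPW) estimator has an error of order $N^{-1/2}+\eps_h\eps_m$. A good model for one nuisance thus compensates for a poor model for the other.

\citet{Emmenegger2025} carry this property to a single network with spillover effects. Their target is the expected average treatment effect (EATE) of \citet{Saevje2021},
\begin{displaymath}
\theta=\frac1N\sum_{i=1}^N\E\Big[Y_i^{do(W_i=1)}-Y_i^{do(W_i=0)}\Big],
\end{displaymath}
where $W_i$ and $Y_i$ are the treatment and outcome of unit $i$, and the other treatments keep their observational law. To make cross-fitting work, they remove from the training set every unit that depends on the evaluation fold. They obtain a Gaussian limit if the dependency graph has degree $o(N^{1/4})$ and the learners satisfy a product condition \emph{on the data that remain}. However, little or nothing may remain \citep{Cao2025}. This leaves a basic question open. Is the loss an artifact of one splitting rule, or does the network itself limit rate double robustness?

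We show that the network does, and that its cliques are a cause. We condition on the covariates and assume independent treatments and errors, overlap, and bounded outcomes. Our key assumption is that the matrix of pairwise spillover influences has bounded operator norm. It permits arbitrarily large degrees, and it ensures that AIPW with known nuisances converges at the parametric rate. Any slowdown is therefore due to learning the nuisances.

\subsection{Contribution and Comparison to Literature}\label{sec:contribution}

Several methods address nuisance estimation on one network. \citet{Laan2014} and \citet{Ogburn2024} use targeted maximum likelihood under entropy conditions. \citet{Viviano2019} colors the network so that units of the same color are far apart, and he cross-fits within each color. \citet{Cao2025}, building on \citet{Chen2022}, avoid splitting for learners that are stable under resampling a neighborhood. \citet{Balkus2026} argue that ordinary folds suffice for the empirical process term when it is centered given the training data. For randomized experiments, \citet{Yu2026} exclude neighborhoods from training. With unit-level splitting, their number of folds grows with the degree, and the prediction error must vanish fast enough to offset it. These works give sufficient conditions for particular estimators.

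For independent data, the product rate is optimal in a structure-agnostic sense \citep{Balakrishnan2023,Jin2024}. Minimax theory on a given network has been developed for experiments \citep{Kandiros2026,Karwa2026}, where the propensity score is known. We are not aware of earlier lower bounds that relate the two nuisance rates to the network.

Our contribution has three parts. First, we prove a lower bound for all estimators on every network (Theorem~\ref{thm:minimax}). Write $\eps_+=\max(\eps_h,\eps_m)$ and $\eps_-=\min(\eps_h,\eps_m)$. In the worst case over nuisance classes with these rates, the error is at least of order
\begin{equation}\label{eq:intro}
N^{-1/2}+\min\big\{\eps_+^2,\ \eps_-\sqrt q\big\},
\end{equation}
where $q$ is the largest fraction of units that $N\eps_+^2$ cliques can cover. Without edges, $q=\eps_+^2$, which gives the product rate. With large cliques, \eqref{eq:intro} can be larger by a power of $N$, even at degree $o(N^{1/4})$.

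Second, we prove an upper bound on every network. It matches \eqref{eq:intro}, without logarithmic factors, whenever the chromatic number of each induced subgraph is at most a constant times its clique number. It also yields the exact worst-case rate over all networks of a given maximal degree (Corollary~\ref{cor:rates}).

Third, the upper bound is attained by AIPW with two fitting schemes whose error bounds hold for arbitrary learners and do not involve the degrees (Theorem~\ref{thm:oracle}). One scheme uses the coloring idea of \citet{Viviano2019}. What is new is that only adjacent units need different colors, and that adding noise to the training outcomes makes the constants independent of the number of colors. The other scheme uses neither sample splitting nor the network: it trains a second learner on noisy fitted values of a first one. Its analysis uses the information bound of \citet{Russo2016} and \citet{Xu2017}.

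\textit{Outline of the Paper.} Section~\ref{sec:framework} introduces the model and the estimators. Section~\ref{sec:minimax} states the minimax bounds and their consequences. The proofs of the theorems are in the appendix.

\section{Framework and Estimators}\label{sec:framework}

\subsection{Model Formulation}\label{sec:model}

The units $i\in[N]=\{1,\dots,N\}$ are the nodes of a known undirected graph $G$. Two units are adjacent if the treatment of one may affect the outcome of the other. If nothing is known about who affects whom, $G$ is the complete graph. The covariates of all units are fixed and may be related to $G$ in any way. We consider the structural equations
\begin{equation}\label{eq:SEM}
W_i\sim\mathrm{Bernoulli}(h_i),\qquad Y_i\leftarrow y_i(W,U_i),\qquad i\in[N],
\end{equation}
where $W=(W_1,\dots,W_N)$, and the variables $W_1,\dots,W_N,U_1,\dots,U_N$ are independent. The propensity scores $h_i$ and the functions $y_i$ are unknown and may depend on all covariates. We observe $(W,Y)$.

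Let $w^{(j)}$ be the vector $w\in\{0,1\}^N$ with its $j$th entry flipped. The \emph{influence matrix} $B$ has zero diagonal and off-diagonal entries
\begin{displaymath}
B_{ij}=\sup_{w,u}\big|y_i(w,u)-y_i(w^{(j)},u)\big|.
\end{displaymath}

\begin{assumption}\label{ass:model}
Model~\eqref{eq:SEM} holds, and $B_{ij}=0$ unless $i$ and $j$ are adjacent in $G$. For fixed constants $\zeta\in(0,1/4]$ and $\Lambda\ge1$, we have $h_i\in[\zeta,1-\zeta]$ and $y_i\in[0,1]$ for all $i$, and $\|B\|_{\mathrm{op}}\le\Lambda$.
\end{assumption}

\begin{exmpl}\label{ex:features}
As in \citet{Emmenegger2025}, let $Y_i=g_{W_i}(C_i,X_i)+U_i$ with covariates $C_i$ and a spillover feature $X_i$. Suppose that $X_i$ is the treated fraction among the $d_i$ neighbors of $i$, and that $g_0$ and $g_1$ are $\ell$-Lipschitz in it. Then $B_{ij}\le\ell/d_i$ for adjacent units, and the row and column sums give $\|B\|_{\mathrm{op}}^2\le\ell^2\max_j\sum_{i\sim j}1/d_i$. On a regular graph of any degree, this is at most $\ell^2$. On a graph of maximal degree $d$, any outcomes in $[0,1]$ satisfy $\|B\|_{\mathrm{op}}\le d$.
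\end{exmpl}

\subsection{Treatment Effect and Identification}

For $w\in\{0,1\}$, let $m_{w,i}=\E[Y_i\mid W_i=w]$. This regression averages over the treatments of the other units, so no spillover features have to be specified. Because the treatments and errors are independent, the EATE given the covariates is
\begin{displaymath}
\theta=\frac1N\sum_{i=1}^N(m_{1,i}-m_{0,i}).
\end{displaymath}
The nuisances are the three vectors $h,m_0,m_1\in[0,1]^N$. Given estimates $\tilde h,\tilde m_0,\tilde m_1$, the AIPW estimator is
\begin{equation}\label{eq:aipw}
\htheta=\frac1N\sum_{i=1}^N\bigg(\tilde m_{1,i}-\tilde m_{0,i}+\frac{W_i(Y_i-\tilde m_{1,i})}{\tilde h_i}-\frac{(1-W_i)(Y_i-\tilde m_{0,i})}{1-\tilde h_i}\bigg).
\end{equation}
The oracle $\otheta$ is \eqref{eq:aipw} with the true nuisances, and it is unbiased. Changing $(W_j,U_j)$ changes $N\otheta$ by at most $(2+\sum_iB_{ij})/\zeta$. The bounded differences inequality therefore gives
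\begin{equation}\label{eq:oracle-tail}
\Prob\big(|\otheta-\theta|\ge x\big)\le2\exp\big(-2N\zeta^2x^2/(2+\Lambda)^2\big),\qquad x>0.
\end{equation}

\subsection{Cliques and Colorings}\label{sec:graph}

A clique is a set of pairwise adjacent units; single units count as cliques. A coloring is a partition $I_1,\dots,I_J$ of $[N]$ such that no class contains two adjacent units. The network enters our rates through two quantities of the type studied by \citet{Greene1976} for partial orders.

\begin{defn}
For $D\in[N]$, let $\omega_G(D)$ be the largest number of units in a union of $D$ cliques, and let
\begin{displaymath}
\chi_G(D)=\min_{\text{colorings}}\ \sum_{a=1}^J\min(|I_a|,D).
\end{displaymath}
\end{defn}

A clique meets each color class at most once, so $D\le\omega_G(D)\le\chi_G(D)\le N$. For many graphs, the two quantities have the same order.

\begin{lemma}\label{lem:graph}
Suppose that the chromatic number of every induced subgraph of $G$ is at most $\kappa$ times the size of its largest clique. Then $\chi_G(D)\le(1+\kappa)\omega_G(D)$ for all $D\in[N]$.
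\end{lemma}

The proof is in Appendix~\ref{app:lemmata}.

\begin{exmpl}\label{ex:graphs}
The condition of Lemma~\ref{lem:graph} holds with $\kappa=1$ for perfect graphs, which include bipartite graphs and disjoint unions of cliques. By greedy coloring, it also holds if every neighborhood is covered by $\kappa$ cliques. This is the case if each unit belongs to at most $\kappa$ groups and adjacency means sharing a group. With $\kappa=5^p$, it is the case for spatial networks, where units are points in $\R^p$ and adjacency means lying within a given distance.
\end{exmpl}

\subsection{Estimation Procedure and Asymptotics}\label{sec:estimation}

We estimate each nuisance $\nu\in\{h,m_0,m_1\}$ by one of the following two schemes and plug the results into \eqref{eq:aipw}. Different nuisances may use different schemes. Besides the inputs listed, each learner may use all covariates, the graph, and an independent random seed. Outputs are clipped to $[\zeta,1-\zeta]$ for $h$ and to $[0,1]$ for $m_0$ and $m_1$.

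\paragraph{Colored cross-fitting.}
\begin{enumerate}
\item Without looking at $(W,Y)$, choose a coloring of $G$ and split each class into two parts. Draw independent standard Gaussian variables $z_1,\dots,z_N$.
\item In each class, call one part $T$ and the other $A$. Predict $h$ on $A$ from $(W_l)_{l\in T}$. Predict $m_w$ on $A$ from $(W_l,Y_l+z_l)_{l\in T}$.
\item Repeat with the parts exchanged, and collect all predictions in $\tilde\nu$.
\end{enumerate}

\paragraph{Noisy refitting.}
\begin{enumerate}
\item Compute a pilot estimate $\hat\nu$ from all the data.
\item Draw a fresh standard Gaussian vector $z\in\R^N$, and form the synthetic responses $\nu^*=\hat\nu+z$.
\item Compute $\tilde\nu$ from $\nu^*$, with no further access to $(W,Y)$ or $\hat\nu$.
\end{enumerate}

Let $|\cdot|$ denote the Euclidean norm, and let $e_\nu=(\E|\tilde\nu-\nu|^2/N)^{1/2}$ be the root mean squared error of the final estimate. Let $\bar e_\nu=(\E|\hat\nu-\nu|^2/N)^{1/2}$ be the error of the pilot if $\nu$ is refitted, and set $\bar e_\nu=0$ if $\nu$ is cross-fitted.

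\begin{theorem}[Oracle approximation with arbitrary learners]\label{thm:oracle}
Under Assumption~\ref{ass:model}, there is a constant $C$ depending only on $\zeta$ and $\Lambda$ such that, for every graph and all learners,
\begin{displaymath}
\E|\htheta-\otheta|\le C\bigg(e_h(e_{m_0}+e_{m_1})+\sum_{\nu\in\{h,m_0,m_1\}}e_\nu\big(N^{-1/2}+\bar e_\nu\big)\bigg).
\end{displaymath}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. The theorem gives $\sqrt N(\htheta-\otheta)\to0$ in probability in either of two cases. In the first, all nuisances are cross-fitted, all $e_\nu$ vanish, and $e_h(e_{m_0}+e_{m_1})=o(N^{-1/2})$. In the second, all nuisances are refitted, and all $e_\nu$ and $\bar e_\nu$ are $o(N^{-1/4})$. Neither case involves a degree, stability, or entropy condition.

In both cases, $\sqrt N(\htheta-\theta)$ inherits any limit law of $\sqrt N(\otheta-\theta)$. Moreover, by \eqref{eq:oracle-tail}, the conservative interval $\htheta\pm(2+\Lambda)\zeta^{-1}\sqrt{\log(2/\alpha)/(2N)}$ has asymptotic coverage at least $1-\alpha$.

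The two schemes have different costs. Cross-fitting keeps the product form, but each learner sees only part of one color class. Refitting uses all the data, but it adds a term of the order of the squared error. The next section shows that, on the graphs of Lemma~\ref{lem:graph}, one of these costs has to be paid.

\section{Minimax Rates}\label{sec:minimax}

\subsection{Nuisance Classes}

We measure how hard a class is to learn by a metric dimension in the spirit of \citet{Birge2006}. We write $\nu_I$ for the restriction of a vector $\nu$ to the index set $I$.

\begin{defn}\label{def:complexity}
A class $\Fc\subseteq[0,1]^N$ has \emph{complexity at most $D$} if, for every nonempty $I\subseteq[N]$ and every $s\ge1$, there is a finite set $F\subseteq[0,1]^I$ such that all $\nu\in\Fc$ satisfy
\begin{displaymath}
\min_{\mu\in F}|\mu-\nu_I|^2\le sD
\qquad\text{and}\qquad
\sum_{\mu\in F}\exp\big(-|\mu-\nu_I|^2/s\big)\le e^D.
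\end{displaymath}
We call $F$ an $(I,s)$-net, and we call $\sqrt{D/N}$ the \emph{rate} of the class.
\end{defn}

\begin{lemma}\label{lem:complexity}
Let $\Fc\subseteq[0,1]^N$. If $\Fc$ is covered by at most $e^D$ balls of radius $\sqrt D$, its complexity is at most $D$. If $\Fc$ lies in an affine space of dimension $p\ge1$, its complexity is at most $2p$.
\end{lemma}

With $D=N\eps^2$, the first condition says that the metric entropy at root mean square distance $\eps$ is at most $N\eps^2$. This is the usual equation for nonparametric rates \citep{Yang1999}. Lemma~\ref{lem:ls} in the appendix shows that a class of rate $\eps$ can be learned with error $O(\eps)$ from the full sample on every network. Under Assumption~\ref{ass:model}, the network thus does not slow down nuisance estimation itself.

\subsection{Upper and Lower Bounds}

Let $\mathcal P(G,\Hc,\Mc)$ be the set of laws that satisfy Assumption~\ref{ass:model} with $h\in\Hc$ and $m_0,m_1\in\Mc$. For $D_h,D_m\in[N]$, define
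\begin{displaymath}
\Risk(G,D_h,D_m)=\sup_{\Hc,\Mc}\ \inf_{\check\theta}\ \sup_{P\in\mathcal P(G,\Hc,\Mc)}\E_P|\check\theta-\theta|.
\end{displaymath}
The outer supremum is over classes of complexity at most $D_h$ and $D_m$, respectively. The infimum is over all estimators, which may be randomized and may depend on $G$, $\Hc$, $\Mc$, $\zeta$, and $\Lambda$. Thus $\Risk$ is the best guarantee that can be derived from the rates $\eps_h=\sqrt{D_h/N}$ and $\eps_m=\sqrt{D_m/N}$. Particular classes may be easier.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $D=\max(D_h,D_m)$ and $D_-=\min(D_h,D_m)$, and put
\begin{displaymath}
r(x)=\frac1{\sqrt N}+\frac{\min\big\{D,\sqrt{D_-\,x}\big\}}{N}=\frac1{\sqrt N}+\min\Big\{\eps_+^2,\ \eps_-\sqrt{x/N}\Big\}.
\end{displaymath}
There are a universal constant $c>0$ and a constant $C$ depending only on $\zeta$ and $\Lambda$ such that, for all $N$, all graphs $G$, and all $D_h,D_m\in[N]$,
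\begin{displaymath}
c\,r\big(\omega_G(D)\big)\le\Risk(G,D_h,D_m)\le C\,r\big(\chi_G(D)\big).
\end{displaymath}
In particular, under the condition of Lemma~\ref{lem:graph} with fixed $\kappa$, the risk $\Risk$ has the order \eqref{eq:intro} with $q=\omega_G(D)/N$.
\end{theorem}

The upper bound is proved in Appendix~\ref{app:upper}. It is attained by \eqref{eq:aipw} with least squares over nets as the learners. The simpler nuisance is refitted. The harder one is refitted if $D\le\sqrt{D_-\chi_G(D)}$ and cross-fitted otherwise. The lower bound is proved in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:rates}
Up to constants depending only on $\zeta$ and $\Lambda$, the following hold.
\begin{enumerate}
\item If $G$ is bipartite, however dense, then $\Risk\asymp N^{-1/2}+\eps_h\eps_m$.
\item The largest value of $\Risk$ over graphs of maximal degree at most $d\le N-1$ has the order
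\begin{displaymath}
N^{-1/2}+\min\big\{\sqrt{d+1}\,\eps_h\eps_m,\ \eps_+^2,\ \eps_-\big\},
\end{displaymath}
and disjoint cliques of size $d+1$ attain it.
\item If $G$ is complete, then $\Risk\asymp N^{-1/2}+\min\{\eps_+^2,\eps_-\}$.
\end{enumerate}
\end{corollary}

Indeed, bipartite graphs have $\chi_G(D)\le2D$. Graphs of maximal degree $d$ can be colored with $d+1$ colors, so $\chi_G(D)\le\min\{N,(d+1)D\}$. For disjoint cliques of size $d+1$, with one smaller clique for the remainder, $\omega_G(D)$ equals this bound. The complete graph is the case $d=N-1$.

Part 3 describes an analyst who cannot rule out any spillover. Then $\Risk$ has the parametric order if and only if $\min\{\eps_+^2,\eps_-\}=O(N^{-1/2})$. For independent units, the rule that both nuisances be learned at rate $N^{-1/4}$ is only a convenient sufficient condition. Here it is also necessary, unless one nuisance has the parametric rate.

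\begin{exmpl}\label{ex:numbers}
Let $G$ consist of disjoint cliques of size about $N^{0.2}$, and let $\eps_h\asymp N^{-0.35}$ and $\eps_m\asymp N^{-0.2}$. The degree is $o(N^{1/4})$, and $\eps_h(\eps_h+\eps_m)\asymp N^{-0.55}$. Nevertheless, $\Risk\asymp N^{-0.45}$.
\end{exmpl}

The hard instances behind this example have the form of Example~\ref{ex:features}, with a group label as covariate and the treated fraction of the group as feature. The feature-level regressions $g_0$ and $g_1$ can also be learned at rate $\eps_m$; see the end of Appendix~\ref{app:lower}. This does not contradict \citet{Emmenegger2025}, who assume the rates on reduced training sets. With a fixed number of random folds, those sets are empty here with probability tending to one. The example shows that no other splitting rule, and no other estimator, can restore the parametric rate.

\subsection{Why Cliques Matter}

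In a clique of size $k$, let all outcomes depend on the number of treated members. A unit's own treatment is part of this number, so the dependence contributes to the EATE, by as much as order $1/k$. If the outcome class contains an effect for each clique, the dependence is invisible within a clique. Between cliques, it can be mimicked by a slight variation of the propensity score that is correlated with the clique effects. The mechanism is related to the incidental parameter problem \citep{Neyman1948} and to the mechanical bias in peer regressions \citep{Guryan2009}.

As in \citet{Robins2009}, the proof compares two mixtures over nuisance perturbations. We build the outcome from the posterior rank of the clique's propensity score given its number of treated members. This rank is uniform whatever that number is. Reflecting it therefore leaves the law of the data \emph{exactly} unchanged, but it reverses the sign of the EATE.

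\section{Conclusion}

Under bounded spillover influence, the product of the nuisance rates does not in general describe how well the EATE can be estimated from one observational network. For group, spatial, bipartite, and complete networks, the worst-case rate is \eqref{eq:intro}. Density alone does no harm, whereas many large cliques do. AIPW remains rate optimal on these networks if its nuisances are fitted by the two schemes of Section~\ref{sec:estimation}.

Some questions remain. Our bounds need not match on graphs with small cliques and a large chromatic number, such as Erd\H{o}s--R\'enyi graphs of growing degree. The lower bound uses nuisance classes that are aligned with the cliques, as with group effects, and it does not address covariates drawn independently of the network. Finally, we have determined rates and not efficiency constants, and the optimal choice between the two schemes uses knowledge of the rates.

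\appendix

\section{Notation and Standard Inequalities}\label{app:notation}

We write $v\cdot v'$ for the inner product and $O_j=(W_j,U_j)$. In Appendices~\ref{app:lemmata}--\ref{app:upper}, the symbol $\lesssim$ hides constants that depend only on $\zeta$ and $\Lambda$. Replacing $(W,h)$ by $(1-W,1-h)$ exchanges the treatment arms and preserves Assumption~\ref{ass:model}. In these appendices, we therefore treat only the arm $w=1$, and we write
\begin{displaymath}
m=m_1,\qquad R_i=W_i(Y_i-m_i),\qquad \xi_i=1-W_i/h_i.
\end{displaymath}
Both $R$ and $\xi$ have mean zero.

We use three standard results; see \citet[Chapters 3, 4, and 6]{Boucheron2013}. Let $f$ be a bounded function of independent random elements. The \emph{Efron--Stein inequality} states that $\Var f\le\sum_j\E\Var_jf$, where $\Var_j$ is the variance over the $j$th element with the others fixed. The \emph{bounded differences inequality} states that, if changing the $j$th element changes $f$ by at most $c_j$, then
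\begin{displaymath}
\Var f\le\frac14\sum_jc_j^2\qquad\text{and}\qquad\log\E e^{f-\E f}\le\frac18\sum_jc_j^2.
\end{displaymath}
The \emph{Donsker--Varadhan inequality} states that $\E_Pf\le\KL(P\|P')+\log\E_{P'}e^f$ for any laws $P,P'$ and any bounded $f$.

\section{Supplementary Lemmata}\label{app:lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Remove a largest clique from the graph $D$ times in succession, stopping early if no unit is left. Let $n\le\omega_G(D)$ be the number of removed units. Every clique of the remaining graph has at most $n/D$ units, so that graph can be colored with at most $\kappa n/D$ colors. Give each removed unit a color of its own. This coloring shows that $\chi_G(D)\le\kappa n+n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complexity}]
For the first claim, project the centers of the balls onto $[0,1]^N$ and restrict them to $I$. For the second, put $D=2p$, and let $F$ be a maximal $\sqrt{sD}$-separated subset of $\{\nu_I\colon\nu\in\Fc\}$. Maximality gives the approximation property. By comparing volumes, at most $(2x+1)^p$ points of $F$ lie within distance $x\sqrt{sD}$ of $\nu_I$. Hence,
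\begin{displaymath}
\sum_{\mu\in F}e^{-|\mu-\nu_I|^2/s}\le\sum_{x=1}^\infty(2x+1)^pe^{-2p(x-1)^2}\le\bigg(\sum_{x=1}^\infty(2x+1)e^{-2(x-1)^2}\bigg)^p\le4^p\le e^D.\qedhere
\end{displaymath}
\end{proof}

\begin{lemma}[Sub-Gaussian residuals]\label{lem:subg}
Let $K=\max\{(1+\Lambda)^2,\zeta^{-2}\}/8$, and fix $x\in[0,1]^N$. Let $Z$ be one of the vectors $W$, $\xi$, and $(W_i(Y_i-x_i))_{i\in[N]}$. Then all $v\in\R^N$ satisfy
\begin{displaymath}
\log\E e^{v\cdot(Z-\E Z)}\le K|v|^2\qquad\text{and}\qquad\Var(v\cdot Z)\le2K|v|^2.
\end{displaymath}
\end{lemma}

\begin{proof}
The first two vectors have independent entries with range at most $1/\zeta$. For the third, changing $O_j$ changes $Z_j\in[-x_j,1-x_j]$ by at most $1$, and it changes $Z_i$ by at most $B_{ij}$ for $i\ne j$. Thus $v\cdot Z$ has bounded differences $c_j=|v_j|+\sum_i|v_i|B_{ij}$, and $\sum_jc_j^2\le(1+\Lambda)^2|v|^2$.
\end{proof}

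\begin{lemma}[Selection from a net]\label{lem:select}
Let $\nu$ belong to a class of complexity at most $D$, and let $F$ be an $(I,s)$-net of this class. Suppose that random variables $\Xi(\mu)$ satisfy $\E e^{\Xi(\mu)}\le e^{-|\mu-\nu_I|^2/s}$ for all $\mu\in F$. Then $\E\Xi(\hat\mu)\le D$ for every random $\hat\mu\in F$.
\end{lemma}

\begin{proof}
By Jensen's inequality, $\E\Xi(\hat\mu)\le\log\E e^{\Xi(\hat\mu)}\le\log\sum_{\mu\in F}\E e^{\Xi(\mu)}\le D$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

Put $\delta_i=1/\tilde h_i-1/h_i$ and $\Delta_i=\tilde m_i-m_i$. We have to bound $\delta\cdot R$ and $\Delta\cdot\xi$.

The first two lemmata concern one of the two passes of colored cross-fitting. We condition on the coloring, the splits, and the seeds. Class $I_a$ has training part $T_a$ and evaluation part $A_a$, and $A=\bigcup_aA_a$. Because $I_a$ contains no edge, $R_{A_a}$ does not depend on $O_{T_a}$, and $Y_{T_a}$ does not depend on $W_{A_a}$.

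\begin{lemma}[Cross-fitted propensity score]\label{lem:cf-h}
If $h$ is cross-fitted, then $\E(\delta_A\cdot R_A)^2\lesssim\E|\delta_A|^2$.
\end{lemma}

\begin{proof}
Let $\Gamma_a=\delta_{A_a}\cdot R_{A_a}$ and $\Gamma=\sum_a\Gamma_a$. The vector $\delta_{A_a}$ is a function of $W_{T_a}$, so it is independent of $R_{A_a}$. Hence $\E\Gamma_a=0$, and Lemma~\ref{lem:subg} gives $\E\Gamma_a^2\le2K\E|\delta_{A_a}|^2$.

We apply the Efron--Stein inequality to the independent blocks $O_A,O_{T_1},\dots,O_{T_J}$. When only $O_A$ varies, $\delta_A$ is fixed. The bounded differences from the proof of Lemma~\ref{lem:subg} then give $\Var_A\Gamma\le2K|\delta_A|^2$.

When only $O_{T_a}$ varies, the coefficients $\delta_i$ with $i\in A\setminus A_a$ are fixed. Changing $O_j$ for one $j\in T_a$ changes $\Gamma-\Gamma_a$ by at most $\sum_{i\in A\setminus A_a}|\delta_i|B_{ij}$. Therefore,
\begin{displaymath}
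\E\Var_{T_a}\Gamma\le2\E\Gamma_a^2+2\E\Var_{T_a}(\Gamma-\Gamma_a)\le4K\E|\delta_{A_a}|^2+\frac12\sum_{j\in T_a}\E\Big(\sum_{i\in A}|\delta_i|B_{ij}\Big)^2.
\end{displaymath}
The sets $T_a$ are disjoint, so summing over the blocks yields $\E\Gamma^2\le(6K+\Lambda^2/2)\E|\delta_A|^2$.
\end{proof}

The outcome learner of one color sees outcomes that depend on the treatments of other colors. The next lemma shows that the added noise prevents it from exploiting this.

\begin{lemma}[Cross-fitted outcome regression]\label{lem:cf-m}
If $m$ is cross-fitted, then $\E(\Delta_A\cdot\xi_A)^2\lesssim\E|\Delta_A|^2$.
\end{lemma}

\begin{proof}
Let $\bar\Delta_i=\E[\Delta_i\mid W,U]$ be the average over the added noise. Neither $\Delta_{A_a}$ nor $\bar\Delta_{A_a}$ depends on $W_{A_a}$, and $\Var\xi_i\le1/\zeta$. Given $(W,U)$, the variables $(\Delta-\bar\Delta)_{A_a}\cdot\xi_{A_a}$ are centered and independent over $a$, because they use the disjoint noise vectors $z_{T_a}$. Consequently,
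\begin{equation}\label{eq:noise-part}
\E\big((\Delta-\bar\Delta)_A\cdot\xi_A\big)^2=\sum_a\E\big((\Delta-\bar\Delta)_{A_a}\cdot\xi_{A_a}\big)^2\le\zeta^{-1}\E|\Delta_A|^2.
\end{equation}

For a function $f$ of $(W,U)$, let $\partial_jf$ be its value at $W_j=1$ minus its value at $W_j=0$. Then $\E[\xi_jf]=-(1-h_j)\E[\partial_jf]$. We apply this twice and use that $\bar\Delta_i$ does not depend on $W_i$. For distinct $i,j\in A$, we obtain
\begin{displaymath}
\E[\xi_i\xi_j\bar\Delta_i\bar\Delta_j]=(1-h_i)(1-h_j)\E\big[\partial_j\bar\Delta_i\,\partial_i\bar\Delta_j\big].
\end{displaymath}
Bounding each product by the mean of the two squares gives
\begin{equation}\label{eq:smooth-part}
\E(\bar\Delta_A\cdot\xi_A)^2\le\zeta^{-1}\E|\Delta_A|^2+\sum_{i\in A}\E\sum_{j\in A}(\partial_j\bar\Delta_i)^2.
\end{equation}

Now fix $(W,U)$ and $i\in A_a$, and regard $\Delta_i=f(z)$ as a function of $z=z_{T_a}$. Flipping $W_j$ for some $j\in A$ leaves $W_{T_a}$ unchanged. It shifts $Y_{T_a}$ by a vector $v_j$ whose $l$th entry is at most $B_{lj}$ in absolute value. Put $L_j=\exp(v_j\cdot z-|v_j|^2/2)-1$. The Gaussian change of measure gives
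\begin{displaymath}
|\partial_j\bar\Delta_i|=\big|\E_zf(z+v_j)-\E_zf(z)\big|=\big|\E_z[f(z)L_j]\big|.
\end{displaymath}
The Gram matrix of the $L_j$ has entries $\exp(v_j\cdot v_{j'})-1$. Because $|v_j\cdot v_{j'}|\le(B^\top B)_{jj'}\le\Lambda^2$, these entries are at most $e^{\Lambda^2}(B^\top B)_{jj'}$ in absolute value. The Gram matrix thus has operator norm at most $\Lambda^2e^{\Lambda^2}$. This norm is the squared norm of the map $f\mapsto(\E_z[fL_j])_{j\in A}$, so
\begin{displaymath}
\sum_{j\in A}(\partial_j\bar\Delta_i)^2\le\Lambda^2e^{\Lambda^2}\E[\Delta_i^2\mid W,U].
\end{displaymath}
Inserting this into \eqref{eq:smooth-part} and combining with \eqref{eq:noise-part} proves the lemma.
\end{proof}

\begin{lemma}[Refitted nuisances]\label{lem:refit}
Let $(\nu,v,Z)$ be $(h,\delta,R)$ or $(m,\Delta,\xi)$. If $\nu$ is refitted, then
\begin{displaymath}
\E|v\cdot Z|\lesssim\sqrt{\E|v|^2\,\big(1+\E|\hat\nu-\nu|^2\big)}.
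\end{displaymath}
\end{lemma}

\begin{proof}
Condition on the seed of the second learner, so that $v$ is a function of $\nu^*$. Let $P$ be the joint law of $(W,Y,\hat\nu,\nu^*)$. Let $P'$ be the law obtained if $\nu^*=\nu+z$ is used instead of $\hat\nu+z$. The two laws differ only in the conditional mean of a Gaussian vector, so $\KL(P\|P')=\E|\hat\nu-\nu|^2/2$.

Under $P'$, the vectors $v$ and $Z$ are independent. Lemma~\ref{lem:subg} thus gives $\E_{P'}\exp(\lambda|v\cdot Z|-K\lambda^2|v|^2)\le2$ for all $\lambda>0$. By the Donsker--Varadhan inequality,
\begin{displaymath}
\lambda\E_P|v\cdot Z|\le K\lambda^2\E_P|v|^2+\tfrac12\E|\hat\nu-\nu|^2+\log2.
\end{displaymath}
Divide by $\lambda$ and optimize over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
The contribution of the arm $w=1$ to $N(\htheta-\otheta)$ equals
\begin{displaymath}
\delta\cdot R+\Delta\cdot\xi-\sum_{i=1}^NW_i\delta_i\Delta_i.
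\end{displaymath}
We have $|\delta|\le\zeta^{-2}|\tilde h-h|$. By the Cauchy--Schwarz inequality, the last sum has expected absolute value $\lesssim Ne_he_m$. Lemma~\ref{lem:cf-h}, applied to both passes, or Lemma~\ref{lem:refit} gives $\E|\delta\cdot R|\lesssim Ne_h(N^{-1/2}+\bar e_h)$. Likewise, Lemma~\ref{lem:cf-m} or Lemma~\ref{lem:refit} gives $\E|\Delta\cdot\xi|\lesssim Ne_m(N^{-1/2}+\bar e_m)$. Adding the arm $w=0$ completes the proof.
\end{proof}

\section{Proof of the Upper Bound in Theorem~\ref{thm:minimax}}\label{app:upper}

For a training set $T$, consider the least squares criteria
\begin{displaymath}
M(\mu)=\sum_{l\in T}(W_l-\mu_l)^2\quad\text{for }\nu=h,\qquad
M(\mu)=\sum_{l\in T}W_l(Y_l+z_l-\mu_l)^2\quad\text{for }\nu=m.
\end{displaymath}
Put $\lambda=\zeta/(8K+4)$, $\gamma=\lambda\zeta/2\le1$, and $s=8/\gamma$.

\begin{lemma}[Least squares]\label{lem:ls}
Let $\nu\in\{h,m\}$ belong to a class of complexity at most $D_\nu$, and let $I\subseteq[N]$ be nonempty. Let $T$ equal $I$, or let $T$ contain each unit of $I$ independently with probability $1/2$. If $\hat\mu$ minimizes $M$ over an $(I,s)$-net, then $\E|\hat\mu-\nu_I|^2\lesssim\min(|I|,D_\nu)$.
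\end{lemma}

\begin{proof}
The bound $|I|$ is trivial. Fix a point $\mu$ of the net, and put $v=\mu-\nu_I$. For $\nu=m$, with $x_l=(\mu_l+m_l)/2$, we have
\begin{displaymath}
M(\nu)-M(\mu)=2\sum_{l\in T}v_lW_l(Y_l-x_l)+2\sum_{l\in T}v_lW_lz_l.
\end{displaymath}
Given $T$, this has mean $-\sum_{l\in T}h_lv_l^2$. Integrating over $z$ and then applying Lemma~\ref{lem:subg} gives
\begin{displaymath}
\E\big[e^{\lambda(M(\nu)-M(\mu))}\mid T\big]\le\exp\big((-\lambda\zeta+(4K+2)\lambda^2)|v_T|^2\big)=e^{-\gamma|v_T|^2}.
\end{displaymath}
For $\nu=h$, we have $M(\nu)-M(\mu)=2v_T\cdot(W-h)_T-|v_T|^2$, and the same bound holds.

Because $(1+e^{-t})/2\le e^{-t/4}$ for $t\in[0,1]$, both choices of $T$ satisfy $\E e^{-\gamma|v_T|^2}\le e^{-\gamma|v|^2/4}$. Lemma~\ref{lem:select} therefore applies to $\Xi(\mu)=\lambda(M(\nu)-M(\mu))+|\mu-\nu_I|^2/s$. Let $\mu_0$ be a point of the net closest to $\nu_I$. Since $M(\hat\mu)\le M(\mu_0)$, we conclude that
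\begin{displaymath}
\E|\hat\mu-\nu_I|^2/s\le D_\nu+\lambda\E[M(\mu_0)-M(\nu)]\le D_\nu+\lambda|\mu_0-\nu_I|^2\le(1+\lambda s)D_\nu.\qedhere
\end{displaymath}
\end{proof}

\begin{lemma}[Accuracy of refitting]\label{lem:refit-acc}
Let $\nu$ belong to a class of complexity at most $D_\nu$, and let $\tilde\nu$ be a point of an $([N],32)$-net closest to $\nu^*=\hat\nu+z$. Then $\E|\tilde\nu-\nu|^2\lesssim D_\nu+\E|\hat\nu-\nu|^2$.
\end{lemma}

\begin{proof}
Let $\mu_0$ be a point of the net closest to $\nu$. Put $v=\tilde\nu-\nu$, $v_0=\mu_0-\nu$, and $\hat v=\hat\nu-\nu$. The definition of $\tilde\nu$ gives
\begin{displaymath}
|v|^2\le|v_0|^2+2(\hat v+z)\cdot(v-v_0)\le2|v_0|^2+5|\hat v|^2+\tfrac14|v|^2+2z\cdot(v-v_0).
\end{displaymath}
Lemma~\ref{lem:select} with $\Xi(\mu)=z\cdot(\mu-\nu)/4-|\mu-\nu|^2/16$ yields $2\E[z\cdot v]\le8D_\nu+\E|v|^2/2$. Moreover, $\E[z\cdot v_0]=0$ and $|v_0|^2\le32D_\nu$. Hence $\E|v|^2/4\le72D_\nu+5\E|\hat v|^2$.
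\end{proof}

\begin{proof}[Proof of the upper bound]
Clipping does not increase any error. To refit $\nu$, we take the pilot from Lemma~\ref{lem:ls} with $T=I=[N]$ and the second learner from Lemma~\ref{lem:refit-acc}. This gives $e_\nu+\bar e_\nu\lesssim\sqrt{D_\nu/N}$. To cross-fit $\nu$, we take a coloring that attains $\chi_G(D_\nu)$ and split each class by fair coin flips. Applying Lemma~\ref{lem:ls} to each class and each pass gives $e_\nu\lesssim\sqrt{\chi_G(D_\nu)/N}$.

By \eqref{eq:oracle-tail}, $\E|\otheta-\theta|\lesssim N^{-1/2}$. If all nuisances are refitted, Theorem~\ref{thm:oracle} yields
\begin{displaymath}
\E|\htheta-\theta|\lesssim N^{-1/2}+D/N.
\end{displaymath}
If we refit in the class of complexity $D_-$ and cross-fit in the other class, it yields
\begin{displaymath}
\E|\htheta-\theta|\lesssim N^{-1/2}+D_-/N+\sqrt{D_-\chi_G(D)}/N.
\end{displaymath}
The last term dominates $D_-/N$, because $\chi_G(D)\ge D\ge D_-$. The better of the two estimators has error $\lesssim r(\chi_G(D))$.
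\end{proof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:minimax}}\label{app:lower}

In this section, all constants are universal. We first work on one clique of size $k$. Given a random $H\in[1/4,3/4]$, let $W_1,\dots,W_k$ be independent $\mathrm{Bernoulli}(H)$ variables, and let $S$ be their sum. For a function $\rho(x,j)$ with $j\in\{0,\dots,k\}$, write $\nabla\rho(x,j)=\rho(x,j+1)-\rho(x,j)$.

\begin{lemma}[Reflection on a clique]\label{lem:block}
There are constants $c_0>0$ and $k_0\ge2$ with the following property. Let $k=1$ or $k\ge k_0$, and let $0<u\le1/k$. Then there are a law of $H$ and a function $\rho$ such that
\begin{enumerate}
\item[(a)] $|\rho|\le1/4$ and $|\nabla\rho|\le u$;
\item[(b)] given $S$, the law of $\rho(H,S)$ is symmetric about zero;
\item[(c)] $\E\nabla\rho(H,S-W_1)\ge c_0u$.
\end{enumerate}
In addition, we can arrange either one of the following:
\begin{displaymath}
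\text{(d1)}\quad|H-1/2|\le u,\qquad\qquad\text{(d2)}\quad\big|\E[\rho(H,S)\mid H,W_1]\big|\le u.
\end{displaymath}
\end{lemma}

\begin{proof}
\emph{Construction with (d1).} Let $t=u/4$, and let $H$ be uniform on $[1/2-t,1/2+t]$. Let $F_j$ be the distribution function of $H$ given $S=j$, and put
\begin{displaymath}
\rho(x,j)=\big(1/2-F_j(x)\big)/6.
\end{displaymath}
Given $S$, the variable $F_S(H)$ is uniform on $[0,1]$, which proves (b).

The posterior given $S=j+1$ is the posterior given $S=j$ reweighted by the odds $o(x)=x/(1-x)$. If $H'$ and $H''$ are independent with distribution function $F_j$, it follows that
\begin{equation}\label{eq:odds}
F_j(x)-F_{j+1}(x)=\frac{\E\big[\one\{H'\le x<H''\}\,(o(H'')-o(H'))\big]}{\E o(H')}.
\end{equation}
On $[1/4,3/4]$, we have $1/3\le o\le3$ and $1\le o'\le16$. The event in \eqref{eq:odds} has probability at most $1/4$. Thus \eqref{eq:odds} lies in $[0,24t]$, so $0\le\nabla\rho\le u$, and (a) holds.

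On the support of $H$, the likelihood varies by a factor of at most
\begin{displaymath}
\Big(\frac{1+2t}{1-2t}\Big)^k\le\Big(\frac{2k+1}{2k-1}\Big)^k\le3.
\end{displaymath}
Each of the two outer quarters of the support therefore has posterior probability at least $1/12$. For $|x-1/2|<t/2$, restricting $H'$ and $H''$ to these quarters shows that \eqref{eq:odds} is at least $t/432$. Since $|H-1/2|<t/2$ with probability $1/2$, (c) follows.

\emph{Construction with (d2).} For $k=1$, take the first construction with $u=1$ and multiply its function $\rho$ by $u$. Now let $k$ be large, and let $H$ be uniform on $[1/4,3/4]$. Write $\beta_n(x,j)$ for the probability that a $\mathrm{Binomial}(n,x)$ variable equals $j$, and put $Q(x,j)=\sum_{l>j}\beta_{k+1}(x,l)$.

The derivative of $Q(x,j)$ in $x$ equals $(k+1)\beta_k(x,j)$, which is proportional to the posterior density of $H$ given $S=j$. Hence, given $S=j$, the variable $Q(H,j)$ is uniform on $[Q(1/4,j),Q(3/4,j)]$. Let $\bar Q(j)$ be the midpoint of this interval, and define
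\begin{displaymath}
\rho_0(x,j)=\psi(j/k)\big(\bar Q(j)-Q(x,j)\big),\qquad\psi(x)=\max\{0,\,1/8-|x-1/2|\}.
\end{displaymath}
Then $\rho_0$ satisfies (b), and $|\rho_0|\le1/8$.

All following error terms are uniform in $j$ and in $x\in[1/4,3/4]$. If $\psi(j/k)>0$, then $3k/8<j<5k/8$, and Hoeffding's inequality gives $\bar Q(j)=1/2+O(1/k)$. Because $\psi$ is $1$-Lipschitz, we obtain
\begin{equation}\label{eq:rho0}
\begin{split}
\rho_0(x,j)&=\psi(j/k)\big(1/2-Q(x,j)\big)+O(1/k),\\
\nabla\rho_0(x,j)&=\psi(j/k)\,\beta_{k+1}(x,j+1)+O(1/k).
\end{split}
\end{equation}
The binomial probabilities are $O(k^{-1/2})$, so $|\nabla\rho_0|=O(k^{-1/2})$.

Given $H=x$, both $S/k$ and $(S-W_1)/k$ have expected distance $O(k^{-1/2})$ from $x$. The second line of \eqref{eq:rho0} thus gives
\begin{displaymath}
\E[\nabla\rho_0(x,S-W_1)\mid H=x]=\psi(x)\sum_j\beta_{k-1}(x,j)\beta_{k+1}(x,j+1)+O(1/k).
\end{displaymath}
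We have $\beta_{k+1}(x,j+1)\ge2x(1-x)\beta_{k-1}(x,j)\ge\frac38\beta_{k-1}(x,j)$. By Chebyshev's inequality, $\beta_{k-1}(x,\cdot)$ puts mass at least $3/4$ on at most $2\sqrt k+1$ points. By the Cauchy--Schwarz inequality, the sum in the last display is therefore at least a constant times $k^{-1/2}$. Since $\E\psi(H)=1/32$, there are constants $c_1>0$ and $k_0$ such that
\begin{displaymath}
\E\nabla\rho_0(H,S-W_1)\ge c_1k^{-1/2}\qquad\text{for all }k\ge k_0.
\end{displaymath}

Next, given $H=x$, let $S'$ be an independent copy of $S$. Conditionally on $H=x$,
\begin{displaymath}
\E Q(x,S)=\Prob(S'>S)+x\Prob(S'=S)=\tfrac12+\big(x-\tfrac12\big)\Prob(S'=S)=\tfrac12+O(k^{-1/2}).
\end{displaymath}
Replacing $\psi(S/k)$ by $\psi(x)$ in the first line of \eqref{eq:rho0} now gives $\E[\rho_0(H,S)\mid H]=O(k^{-1/2})$. Conditioning also on $W_1$ changes this by at most $\sup|\nabla\rho_0|=O(k^{-1/2})$.

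Finally, put $\rho=c_2u\sqrt k\,\rho_0$, and note that $u\sqrt k\le1$. For a small enough constant $c_2>0$, this function satisfies (a), (b), (c), and (d2).
\end{proof}

\begin{proof}[Proof of the lower bound]
It suffices to bound $\Risk$ from below by a constant multiple of each of the two terms of $r(\omega_G(D))$. Let
\begin{displaymath}
\mathcal B=\Big\{\nu\in[0,1]^N\colon\sum_{i=1}^N(\nu_i-1/2)^2\le D_-\Big\}.
\end{displaymath}
By Lemma~\ref{lem:complexity}, this class has complexity at most $D_-$.

\emph{The parametric term.} Let $\Hc=\Mc=\mathcal B$ and $h_i=1/2$. Let $Y_i=\one\{U_i\le1/2+\tau W_i\}$ with $U_i$ uniform on $[0,1]$ and $\tau\in\{0,1/(4\sqrt N)\}$. Both laws belong to the model, and $\theta=\tau$. The Kullback--Leibler divergence of the second law from the first is at most $2N\tau^2=1/8$. Le Cam's two-point argument gives $\Risk\ge cN^{-1/2}$. This also settles the case $D=1$, so assume $D\ge2$ from now on.

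\emph{Choice of blocks.} Take $D$ cliques that cover $\omega_G(D)$ units, and make them disjoint by deleting repeated units. Put $\bar k=\omega_G(D)/D\ge1$ and $k=\lfloor(\bar k+1)/2\rfloor\ge\bar k/3$. Cutting the cliques into pieces of size $k$ produces at least $D(\bar k-k+1)/k\ge D$ disjoint cliques of size $k$. If $k<k_0$, we shrink them to single units and set $k=1$. We keep $L=\lfloor D/2\rfloor$ of them and call them the blocks $V_1,\dots,V_L$. Then
\begin{equation}\label{eq:blocks}
L\ge D/3\qquad\text{and}\qquad Lk\ge\omega_G(D)/(9k_0).
\end{equation}
Let $\mathcal A$ be the class of vectors in $[0,1]^N$ that are constant on each block and equal $1/2$ elsewhere. By Lemma~\ref{lem:complexity}, it has complexity at most $2L\le D$.

\emph{Two priors.} Put $u=\min\{1/k,\sqrt{D_-/(Lk)}\}$. If $D_h\le D_m$, let $(\Hc,\Mc)=(\mathcal B,\mathcal A)$, and use Lemma~\ref{lem:block} with (d1). Otherwise, let $(\Hc,\Mc)=(\mathcal A,\mathcal B)$, and use it with (d2). For $\sigma\in\{-1,1\}$, draw independent copies $H_1,\dots,H_L$ of $H$, and set
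\begin{equation}\label{eq:hard}
h_i=H_b,\qquad Y_i=\frac12+\sigma\rho(H_b,S_b),\qquad S_b=\sum_{j\in V_b}W_j,\qquad\text{for }i\in V_b.
\end{equation}
Outside the blocks, set $h_i=Y_i=1/2$.

For every value of $(\sigma,H_1,\dots,H_L)$, this law belongs to $\mathcal P(G,\Hc,\Mc)$. Indeed, the blocks are cliques, and (a) gives $\|B\|_{\mathrm{op}}\le ku\le1$. All three nuisances lie in $\mathcal A$. Because $Lku^2\le D_-$, (d1) implies $h\in\mathcal B$, and (d2) implies $m_0,m_1\in\mathcal B$. The EATE of this law is
\begin{equation}\label{eq:hard-theta}
\theta=\sigma\,\frac kN\sum_{b=1}^L\E[\nabla\rho(H,S-W_1)\mid H=H_b].
\end{equation}
Let $\E_\sigma$ average over both the $H_b$ and the data. By (c), $\E_\sigma\theta=\sigma\bar\theta$ for some $\bar\theta\ge c_0uLk/N$.

\emph{The two mixtures coincide.} The law of $W$ does not involve $\sigma$. Given $W$, the $H_b$ are independent, and the law of $H_b$ depends only on $S_b$. By (b), the conditional law of $(\sigma\rho(H_b,S_b))_{b\in[L]}$ is thus the same for both signs. Hence $(W,Y)$ has the same law under both mixtures.

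Consider any estimator $\check\theta$, which we may assume to take values in $[-1,1]$. Then $\E_1\check\theta=\E_{-1}\check\theta$, and so
\begin{displaymath}
2\sup_{P\in\mathcal P(G,\Hc,\Mc)}\E_P|\check\theta-\theta|\ge\E_1[\theta-\check\theta]+\E_{-1}[\check\theta-\theta]=2\bar\theta\ge\frac{2c_0}N\min\big\{L,\sqrt{D_-Lk}\big\}.
\end{displaymath}
Together with \eqref{eq:blocks}, this proves the lower bound.
\end{proof}

We close with three remarks on the construction. First, the bound also holds in probability. The summands in \eqref{eq:hard-theta} are independent, bounded by $u$, and have mean at least $c_0u$. By Chebyshev's inequality, $\sigma\theta\ge\bar\theta/2$ except with probability $O(1/L)$. The law of $\check\theta$ does not depend on $\sigma$, so for one of the two signs, $|\check\theta-\theta|\ge\bar\theta/2$ with probability at least $1/2-O(1/L)$.

Second, the argument is unchanged if independent centered errors with values in $[-1/4,1/4]$ are added to the outcomes in \eqref{eq:hard}.

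Third, \eqref{eq:hard} has the form $Y_i=g_{W_i}(C_i,X_i)$, where $C_i$ is the block label and $X_i$ is the treated fraction among the other members of the block. By bounded differences,
\begin{displaymath}
\sum_{i=1}^N\E\big(g_w(C_i,X_i)-m_{w,i}\big)^2\le Lk\cdot ku^2/4\le L/4.
\end{displaymath}
If $D_h\le D_m$, then $L\le D_m$. The full-sample estimate of $m_w$ from Lemma~\ref{lem:ls} then also estimates $g_w(C_i,X_i)$ with root mean squared error $O(\eps_m)$, as claimed after Example~\ref{ex:numbers}.

\end{document}
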